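# Near-optimal progression scales in polynomial time for monotone, noisy cohorts

Claude

*Autonomous unpublished manuscript*

## Abstract

A clinical rating scale can be reweighted to maximize its *consistency*, the probability that a patient scores higher at a later visit than at an earlier one. Benesh et al. proposed this criterion for Parkinson's disease and proved that optimizing it is NP-hard.

Here we show that progression and measurement noise together make the problem approximable. We assume that answers are independent given a hidden state, that states only worsen apart from time-reversible changes, and that the lowest and highest answers have probabilities bounded away from zero. For any fixed accuracy and any fixed bound on integer weights, a scale of near-optimal consistency can then be learned in polynomial time from two visits per patient. The scale may be limited to any given number of items, and the number of disease subtypes is unrestricted. Approximation to arbitrary accuracy becomes NP-hard if monotonicity or noise is dropped, or if real weights are allowed. For real weights we attain half of the optimal net consistency, up to any fixed additive error.

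## 1 Introduction

Parkinson's disease (PD) is monitored with questionnaires whose answers are added into one score. Benesh, Alcalay, Mirelman and Shamir [1] gave each increment of each answer its own nonnegative weight, and sought weights under which scores rise over time as often as possible. They formulated this with bounded integer weights (Cons-Int) and with real weights (Cons). One of their integer scales outperformed the standard MDS-UPDRS score using only twelve items.

How close such scales come to the optimum remained unknown. The problem is NP-hard, and day-long solver runs ended with gap bounds of 14.3% to 38.7% [1]. The faster formulations in [1] optimize other objectives. The usual remedy is to fit a single latent severity, but PD patients develop different symptoms in different orders, and the best scale is a compromise among them.

The hardness proof in [1] ignores two features of the clinical setting: the disease does not regress, and answers are uncertain. We asked whether these features suffice to approach the optimum when patients may otherwise differ arbitrarily. For bounded integer weights and conditionally independent answers, they do. Nonnegative weights make every patient's expected change nonnegative, and on that half-line the probability of observing an increase is nearly concave. What remains non-convex is the dependence of each patient's noise level on the weights. We guess all these noise levels at once from a constant number of questions, and then use local search.

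## 2 Results

### 2.1 The cohort model

There are $m\ge2$ questions with answers in $\{0,\dots,L\}$, where $L$ is fixed. As in [1], the *item* $(j,i)$ states that the answer to question $j$ is at least $i$. A *scale* gives each item a weight $w_{j,i}\ge0$, and answer $x$ to question $j$ scores $w_j(x)=\sum_{i\le x}w_{j,i}$.

The *range* of question $j$ is $R_j=w_j(L)$, and $\|w\|^2=\sum_jR_j^2$. The *length* of a scale is its number of nonzero weights. We write $W(B,k)$ for the scales of length at most $k$ with weights in $\{0,\dots,B\}$.

For an earlier visit $X$ and a later visit $Y$ of a random patient, put

$$D_j=w_j(Y_j)-w_j(X_j),\qquad S=\sum_jD_j .$$

The *consistency* is $C(w)=P(S>0)$. The *net consistency* is $N(w)=P(S>0)-P(S<0)$, which corresponds to objective (26) of [1] with $\gamma=1$.

A *state* is a product distribution on $\{0,\dots,L\}^m$. A *cohort* is a distribution over pairs of states $(u,u')$. Given the pair, $X\sim u$ and $Y\sim u'$ are independent. Every dataset is a cohort whose states are point masses. We use two assumptions.

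- **Monotonicity.** A pair of states is *worsening* if every item is at least as likely under $u'$ as under $u$. A cohort is *monotone* if it is a mixture of a distribution on worsening pairs and a distribution that is invariant under exchanging $u$ and $u'$.
- **Noise.** A cohort is *$\delta$-noisy* if, in every state and for every question, each of the answers $0$ and $L$ has probability at least $\delta$.

Thus a finite cohort is monotone if every change of state that is more common than its reverse is a worsening. Examples include monotone latent trait models [2] of any dimension with nondecreasing traits, even with patient-specific item parameters. They also include binary event-based models [3] in which each patient has their own order of symptom onset.

Our algorithms receive independent pairs $(X,Y)$ and never see the states. Each succeeds with probability at least $0.99$. The length limit $k$ is part of the input.

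### 2.2 Integer weights

**Theorem 1.** Fix $B$ and $\delta,\varepsilon>0$. Given polynomially many visit pairs from any $\delta$-noisy monotone cohort, one can find in time $m^{\mathrm{poly}(B/(\delta\varepsilon))}$ a scale $w\in W(B,k)$ with

$$C(w)\ \ge\ \max_{w^*\in W(B,k)}C(w^*)-\varepsilon .$$

The same holds with $N$ in place of $C$.

The running time does not depend on the number of states in the cohort.

### 2.3 Scales in which no question dominates

When the competing scale is spread over many questions, we need neither integer weights nor the noise assumption. Let $Z$ be an independent standard normal variable, and let $N_s(w)=E\,\mathrm{sgn}(S+sZ)$ be the net consistency after blurring by $s$.

**Theorem 2.** Let $\varepsilon>0$ be below an absolute constant, let $0<\tau\le1/2$, and put $\rho=\varepsilon^3\tau^6/(L+1)$. For any monotone cohort, one can find in time $m^{\mathrm{poly}(1/(\varepsilon\tau))}$ a scale $w$ of length at most $k$ such that

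$$N(w)\ \ge\ N_{\tau\|w^*\|}(w^*)-O(\varepsilon)$$

for every nonzero real scale $w^*$ of length at most $k$ whose ranges are at most $\rho\|w^*\|$.

If the cohort is $\delta$-noisy, the right side is at least $N(w^*)-O(\varepsilon+\tau/\sqrt\delta)$. If the questions are binary and answer $j$ is a hidden bit flipped with a known probability $\eta_j$, the time is $\mathrm{poly}(m,1/\varepsilon,1/\tau)$.

### 2.4 Real weights

One might expect Cons to be the easier problem, since it relaxes Cons-Int. In this model it is the harder one.

**Theorem 3.**

(a) Fix $\delta,\varepsilon>0$. For any $\delta$-noisy monotone cohort, one can find in polynomial time a scale $w$ of length at most $k$ with $N(w)\ge\frac12\max N-\varepsilon$. The maximum is over all real scales of length at most $k$.

(b) For some $\varepsilon_1>0$, it is NP-hard to approximate $\max C$ or $\max N$ over real scales within additive error $\varepsilon_1$. This holds for explicitly listed $\frac14$-noisy monotone cohorts with binary questions and no length limit. It also holds for integer weights bounded by a polynomial in $m$.

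### 2.5 Removing the assumptions

Known hardness results imply that neither monotonicity nor noise suffices alone, even for $B=1$.

**Proposition 4.** For every $\varepsilon>0$, the following are NP-hard for explicitly listed cohorts.

(a) For $\frac14$-noisy cohorts, distinguishing "some 0/1 scale has $C\ge1-\varepsilon$" from "every scale has $C\le\frac12+\varepsilon$".

(b) For monotone cohorts, distinguishing "some scale in $W(1,k)$ has $C=1$" from "every scale of length at most $k$ has $C\le1-1/e+\varepsilon$".

All proofs are in Appendix A.

## 3 Discussion

**Contributions and key findings.** Table 1 summarizes the results. To our knowledge, Theorem 1 is the first approximation scheme for the consistency objective. It selects and weights items jointly, and it does not require one scale to be best for every patient.

| Monotone | Noisy | Weights | Approximation scheme? |
|---|---|---|---|
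| yes | yes | integers up to a fixed $B$ | yes (Theorem 1) |
| yes | yes | real | no, but ratio $1/2$ for $N$, up to $\varepsilon$ (Theorem 3) |
| no | yes | 0/1 | no (Proposition 4a) |
| yes | no | 0/1, limited length | no (Proposition 4b) |

Table 1: Additive approximability of maximum consistency. The negative entries assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**Other approaches.** The closest algorithm we know is that of Daskalakis et al. [4]. It maximizes the probability that a weighted sum passes a threshold under one known product distribution. Our input is an unknown mixture of arbitrarily many product distributions.

Mixture selection [5] and proper learning with a margin [6] allow arbitrary data, but need a constant normalized margin or Lipschitz constant to run in polynomial time. Here the relevant margin can be of order $m^{-1/2}$. Kou and Meka [7] learn smoothed halfspaces on the hypercube under tail bounds, which monotone cohorts need not satisfy, and their output is not a weighted sum. For PD, Sigfrid et al. [8] select items by local search in a one-trait model, without a guarantee of global optimality.

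**Origins of the techniques.** Guessing a small sample from an optimal solution comes from [9, 10] and is also used in [5]. Separating large weights from a nearly Gaussian remainder follows [4, 11]. Local search on an auxiliary objective appears, for example, in [12]. The concavity of the normal distribution function on the positive half-line is a standard tool in chance-constrained programming [13]. Our main new step is Lemma 2, which compares a local optimum with any competitor of similar noise level without estimating a hidden state.

**Limitations and future work.** The results concern population consistency, and we did not test the algorithm on patient data. The exponent in Theorem 1 is large, so the theorem settles a complexity question and does not give a practical solver for the MDS-UPDRS. Rare severe answers make $\delta$ small, although Theorem 2 avoids this assumption. Medication effects are covered only when the cohort remains monotone in the sense of Section 2.1. The best approximation ratio for real weights remains open.

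## 4 Methods

### 4.1 Parameters

Let $\Phi$ be the standard normal distribution function. Given $\varepsilon$ and $\tau$, set

$$\rho=\frac{\varepsilon^3\tau^6}{L+1},\qquad \lambda=\varepsilon^{-2}\tau^{-4},\qquad r=\lceil\lambda/\varepsilon\rceil,\qquad \varphi(s)=2\Phi(s/\tau)-1 .$$

The search takes $B$, $k$ and a positive integer $\sigma$. A scale is *admissible* if it lies in $W(B,k)$ and all its ranges are at most $\rho\sigma$. Its *profile* records, for each $c=0,\dots,L$, how many questions have exactly $c$ nonzero weights. Two admissible scales are *neighbors* if they have the same profile and differ in at most $L+1$ questions.

### 4.2 The objective

The observable quantity $Q=\sum_jD_j^2$ stands in for the noise level of a scale on a visit pair.

A *pilot* is a list of $r$ entries. An entry is either blank, with value $0$, or a question $j$ together with a nonzero scoring rule $a$ whose weights lie in $\{0,\dots,B\}$. In the second case its value is $\big((a(Y_j)-a(X_j))/a(L)\big)^2$. Let $q\in[0,1]$ be the average value of the entries. The objective is

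$$G(w)=E\,\varphi(S/\sigma)-\lambda\,E\,(Q/\sigma^2-q)^2 .$$

### 4.3 The search

Let $\hat G$ be the sample version of $G$. For every pilot and every profile of an admissible scale:

1. Start from any admissible scale with that profile.
2. While some neighbor raises $\hat G$ by more than $\varepsilon/m$, move to it.
3. Add the final scale to a list of candidates.

The algorithms return the candidate with the best sample value of $C$ or $N$. For Theorems 1 and 3(a), all scales on a bounded number of questions are also candidates.

# Appendices

## A Supplementary text

### A.1 Terminology and tools

Constants in $O(\cdot)$ are absolute, and $\varepsilon$ is below a small absolute constant. Stars denote the quantities of a second scale $w^*$.

**Consequences of monotonicity.** Given a worsening pair, $w_j(Y_j)$ stochastically dominates the independent variable $w_j(X_j)$. Hence $ED_j\ge0$, and any sum $H$ of the $D_j$ over a set of questions satisfies

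$$P(H\ge x)\ge P(H\le-x)\quad\text{for all }x. \tag{1}$$

In the exchangeable component of a monotone cohort, $S$ is symmetric for every scale. That component therefore contributes zero to $N$ and to $N_s$.

**Gaussian approximation.** The derivatives of $\varphi$ satisfy $\|\varphi^{(i)}\|_\infty=O(\tau^{-i})$ for $i\le5$, and $\|\varphi'\|_\infty\le1/\tau$. Define

$$\Psi(t,V)=E\varphi(t+\sqrt V Z)=2\Phi\big(t/\sqrt{V+\tau^2}\big)-1 .$$

This function is odd and increasing in $t$. For $t\ge0$ it is concave in $t$ and nonincreasing in $V$. Both $|\Psi_{tt}|$ and $|\Psi_V|$ are at most $\tau^{-2}$.

Let $S$ be a sum of independent terms bounded in absolute value by $b$, with mean $t$ and variance $V$. By the Berry–Esseen theorem [14], its distribution function is within $O(b/\sqrt V)$ of that of $t+\sqrt VZ$. Replacing the terms one at a time by Gaussians (Lindeberg's argument) gives

$$\big|Ef(S)-Ef(t+\sqrt VZ)\big|=O(\|f'''\|_\infty\,bV). \tag{2}$$

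**Anti-concentration.** Put $K_w(s)=\sum_j\min(1,R_j^2/s^2)$.

**Lemma 1.** In a $\delta$-noisy cohort, for every nonzero scale and every $s>0$,

$$P(S=0)+|N(w)-N_s(w)|=O\big((\delta K_w(s))^{-1/2}\big).$$

**Proof:** We use the Kolmogorov–Rogozin inequality [14, Chapter 2]. Let the $\xi_j$ be independent, let $0<h_j\le h$, and suppose that every interval of length $h_j$ misses $\xi_j$ with probability at least $\delta$. Then every interval of length $h$ contains $\sum_j\xi_j$ with probability $O\big(h/(\delta\sum_j h_j^2)^{1/2}\big)$.

Condition on the states and on $X$. For the questions with $R_j>0$, take $\xi_j=w_j(Y_j)$ and $h_j=\min(s,R_j)/2$, and let $h=2s$. An interval of length $h_j$ misses $0$ or $R_j$, so the hypothesis holds. Thus every interval of length $2s$ contains $S$ with probability $O((\delta K_w(s))^{-1/2})$.

Finally, $|N-N_s|\le2P(|S|\le s|Z|)$, and $[-s|Z|,s|Z|]$ is covered by $\lceil|Z|\rceil$ such intervals. ■

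### A.2 A single worsening pair

In this section all expectations are conditional on one worsening pair of states. Let $t\ge0$ and $V$ be the mean and variance of $S$, and let $F=E\varphi(S)$. Put $b=(L+1)\rho=\varepsilon^3\tau^6$.

**Lemma 2.** Let $w$ and $w^*$ have ranges at most $\rho$, with $\|w^*\|\le1$. Partition the questions into groups $I$ of size at most $L+1$. Let $w^I$ agree with $w^*$ on $I$ and with $w$ elsewhere, let $S^I$ be its score change, and put

$$A=\sum_IE\big[\varphi(S^I)-\varphi(S)\big].$$

Then, for $d=|EQ-EQ^*|$ and also for $d=|V-V^*|$,

$$F^*-F\le A+O(\varepsilon)+O(\varepsilon^{-1}\tau^{-4})\,d^2 .$$

**Proof:** Since $0\le ED_j\le\rho$, we have $V\le EQ\le V+bt$, and likewise for $w^*$. Also $V^*\le EQ^*\le1$. So both choices of $d$ satisfy

$$V\le1+d,\qquad V^*-V\le d+bt,\qquad V-V^*\le d+bt^*. \tag{3}$$

Let $U_I=\sum_{j\in I}D_j$, let $U_I^*=\sum_{j\in I}D_j^*$, and let $S_I=S-U_I$. Then $S_I$ is independent of $(U_I,U_I^*)$, and $S^I=S_I+U_I^*$.

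*Truncation.* Put $T=1/(\varepsilon\tau^2)$ and $t^\circ=\min(t^*,T)$. If $t^*\le T$, let $U_I^\circ=U_I^*$. Otherwise let $U_I^\circ=U_I^*-(1-T/t^*)EU_I^*$. The $U_I^\circ$ have nonnegative means summing to $t^\circ$ and variances summing to $V^*$. Since $\varphi$ is increasing,

$$A\ge A^\circ:=\sum_IE\big[\varphi(S_I+U_I^\circ)-\varphi(S_I+U_I)\big].$$

Below, $U$ denotes either $U_I$ or $U_I^\circ$, with mean $\mu$ and variance $v$. In both cases $|U|\le2b$, $0\le\mu\le b$ and $EU^2\le v+b\mu$.

*Case 1: $t\le T$.* Expand around $S_I$, use independence, and then replace $S_I$ by $S$ in the derivatives. This gives

$$E\varphi(S_I+U)-E\varphi(S_I)=\mu\,E\varphi'(S)+\tfrac12v\,E\varphi''(S)+O\big(b\tau^{-3}(\mu+v)\big).$$

Summing over the groups,

$$A^\circ=(t^\circ-t)E\varphi'(S)+\tfrac12(V^*-V)E\varphi''(S)+O\big(b\tau^{-3}(T+1+d)\big).$$

Apply (2) to $\varphi'$ and $\varphi''$. The added errors are $O(T\tau^{-4}bV)$ and $O((1+d)\tau^{-5}bV)$. By the choice of $b$ and $T$,

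$$A^\circ=(t^\circ-t)\Psi_t(t,V)+\tfrac12(V^*-V)\Psi_{tt}(t,V)+O\big(\varepsilon(1+d^2)\big).$$

Because $t,t^\circ\ge0$, concavity makes the first term at least $\Psi(t^\circ,V)-\Psi(t,V)$. Because $-\tau^{-2}\le\Psi_{tt}(t,V)\le0$, (3) makes the second term at least $-\tau^{-2}(d+bT)$. Here $\tau^{-2}bT\le\varepsilon$. By (2), $\Psi(t,V)=F+O(\varepsilon(1+d))$ and $\Psi(t^*,V^*)=F^*+O(\varepsilon)$.

We claim that $\Psi(t^\circ,V)\ge F^*-\tau^{-2}d-O(\varepsilon)$. If $t^*\le T$, this follows from $|V-V^*|\le d+bT$. If $t^*>T$, then

$$\Psi(T,V)\ge\Psi(T,1+d)\ge\Psi(T,1)-\tau^{-2}d\ge1-O(\varepsilon)-\tau^{-2}d,$$

and $F^*\le1$. Combining these bounds,

$$F^*-F\le A+2\tau^{-2}d+O\big(\varepsilon(1+d^2)\big).$$

The inequality $2\tau^{-2}d\le\varepsilon+d^2/(\varepsilon\tau^4)$ completes this case.

*Case 2: $t>T$.* Let $h(s)$ be the maximum of $|\varphi'|+|\varphi''|$ on $[s-1,s+1]$. Then $h(s)=O(\tau^{-2}/(1+s^2))$. Chebyshev's inequality gives $P(S<t/2)\le4V/t^2$, so

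$$Eh(S)=O\big(\tau^{-2}(1+d)/t^2\big),\qquad 1-F=O\big((1+d)/t^2\big).$$

A first-order expansion around $S_I$, with $3b\le1$, gives

$$|E\varphi(S_I+U)-E\varphi(S_I)|\le2(\mu+v)\,Eh(S).$$

The factors $\mu+v$ sum to $t+t^\circ+V+V^*=O(t(1+d))$. Hence $|A^\circ|=O(\tau^{-2}(1+d)^2/T)=O(\varepsilon(1+d^2))$. Since $F^*\le1$, the lemma follows. ■

**Lemma 3.** If $w$ has ranges at most $\rho$, then $E\,\mathrm{sgn}\,S\ge F-O(\varepsilon)$.

**Proof:** Suppose first that $V\ge\varepsilon^3\tau^2$. The Berry–Esseen error is then $O(\varepsilon)$. Both $\mathrm{sgn}$ and $\varphi$ are bounded and monotone, so

$$E\,\mathrm{sgn}\,S\ge2\Phi(t/\sqrt V)-1-O(\varepsilon)\ge\Psi(t,V)-O(\varepsilon)\ge F-O(\varepsilon).$$

Now let $V<\varepsilon^3\tau^2$. If $t>\varepsilon\tau$, Chebyshev's inequality gives $P(S\le0)\le\varepsilon$. If $t\le\varepsilon\tau$, then $F\le E|S|/\tau\le2\varepsilon$, while $E\,\mathrm{sgn}\,S\ge0$ by (1). ■

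### A.3 The guarantee of the search

Expectations now refer to the whole cohort.

For admissible scales, the variable averaged in $G$ lies in $[-1-\lambda m^2,1]$. There are at most $(B+1)^{mL}$ scales and $(m(B+1)^L+1)^r$ pilots. By Hoeffding's inequality and a union bound, $\mathrm{poly}(m,\log(B+1),1/\varepsilon,1/\tau)$ visit pairs suffice for the following event to have probability at least $0.99$:

- $|\hat G-G|\le\varepsilon/m$ for all admissible scales, all pilots, and the polynomially many values of $\sigma$ that we use;
- the sample values of $C$ and $N$ are within $\varepsilon$ of the true values for all candidates.

We assume this event from now on. Each local search makes $O(\lambda m^3/\varepsilon)$ moves, and each move examines at most $(m(B+1)^L)^{L+1}$ neighbors. The total time is $(mB)^{O(r)}$ for fixed $L$.

**Lemma 4.** Let the cohort be monotone, and let $w^*$ be admissible with $\|w^*\|\le\sigma$. Then some candidate $w$ is admissible and satisfies

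$$N(w)\ge N_{\tau\sigma}(w^*)-O(\varepsilon),\qquad E(Q-Q^*)^2=O(\varepsilon^2\tau^4)\,\sigma^4 .$$

**Proof:** Divide all weights by $\sigma$, so that $\sigma=1$.

*The pilot.* Draw $r$ entries independently. Each is question $j$ with rule $w_j^*$ with probability $(R_j^*)^2$, and is blank with the remaining probability. For every fixed $(X,Y)$, the resulting $q$ has mean $Q^*$ and variance at most $1/r$. Hence some pilot has $E(q-Q^*)^2\le1/r$. Let $w$ be the candidate found for this pilot and the profile of $w^*$.

*The groups.* Form a directed multigraph on $\{0,\dots,L\}$ with one arc per question. The arc runs from the question's number of nonzero weights in $w$ to its number in $w^*$. The profiles agree, so in-degrees equal out-degrees, and the arcs split into simple cycles, including loops. These cycles partition the questions into at most $m$ groups $I$ of size at most $L+1$. Each $w^I$ is a neighbor of $w$. The stopping rule gives $G(w^I)-G(w)\le3\varepsilon/m$, so

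$$\sum_I\big[G(w^I)-G(w)\big]\le3\varepsilon. \tag{4}$$

*The penalty.* Let $\Delta_I=\sum_{j\in I}\big((D_j^*)^2-D_j^2\big)$. Since $\sum_I\Delta_I=Q^*-Q$,

$$\sum_I\big[(Q+\Delta_I-q)^2-(Q-q)^2\big]=(Q^*-q)^2-(Q-q)^2-(Q-Q^*)^2+\sum_I\Delta_I^2 .$$

We have $|\Delta_I|\le(L+1)\rho^2\le\varepsilon/\lambda$. Since $Q^*\le1$, we also have $\sum_I|\Delta_I|\le Q+Q^*\le3+(Q-Q^*)^2$.

Write $\mathcal E=E(Q-Q^*)^2$. Let $\bar A$ be the integral of the quantity $A$ of Lemma 2 over the worsening component of the cohort. The exchangeable component contributes nothing to the first term of $G$. So (4) yields

$$\bar A+(\lambda-\varepsilon)\mathcal E\le3\varepsilon+\lambda/r+3\varepsilon\le7\varepsilon. \tag{5}$$

*Conclusion.* Integrate Lemma 2, with its first choice of $d$, over the worsening component. By Jensen's inequality the integral of $d^2$ is at most $\mathcal E$. Thus

$$N_\tau(w^*)-N_\tau(w)\le\bar A+O(\varepsilon\lambda)\,\mathcal E+O(\varepsilon).$$

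With (5), and for small $\varepsilon$, this gives

$$N_\tau(w^*)-N_\tau(w)+\tfrac12\lambda\mathcal E\le O(\varepsilon).$$

Since $|N_\tau|\le1$, we get $\mathcal E=O(1/\lambda)$. Lemma 3 gives $N(w)\ge N_\tau(w)-O(\varepsilon)$, which completes the proof. ■

### A.4 Proofs of Theorems 1 and 2

**Proof of Theorem 1:** Take $\tau=\varepsilon\sqrt\delta$. List all scales in $W(B,k)$ that use at most $(LB/\rho)^2$ questions. Also run the search for every integer $\sigma\le\lceil LB\sqrt m\rceil$. This takes time $m^{\mathrm{poly}(B/(\delta\varepsilon))}$.

Let $w^*$ be optimal, and suppose that it was not listed. Each question it uses has range at least $1$, so $\|w^*\|>LB/\rho$. For $\sigma=\lceil\|w^*\|\rceil\le2\|w^*\|$, the scale $w^*$ is admissible and $K_{w^*}(\tau\sigma)\ge1/(4\tau^2)$. Lemmas 1 and 4 give a candidate $w$ with

$$N(w)\ge N(w^*)-O(\varepsilon).$$

This proves the statement for $N$.

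For $C$ we must also bound the ties. In every state, $w_j^*(X_j)$ has variance at least $\delta(R_j^*)^2/2$, and so does $w_j^*(Y_j)$. Hence $EQ^*\ge\delta\|w^*\|^2\ge\delta\sigma^2/4$. Lemma 4 gives $E|Q-Q^*|=O(\varepsilon\tau^2)\sigma^2\le\delta\sigma^2/8$. Therefore $\|w\|^2\ge EQ\ge\delta\sigma^2/8$, and $K_w(\rho\sigma)\ge\delta/(8\rho^2)$.

By Lemma 1, $P(S=0)=O(\rho/\delta)=O(\varepsilon)$. Consequently

$$C(w)=\frac{1+N(w)-P(S=0)}2\ge\frac{1+N(w^*)}2-O(\varepsilon)\ge C(w^*)-O(\varepsilon).$$

Selecting by sample value loses at most $2\varepsilon$. Dividing $\varepsilon$ by a constant finishes the proof. ■

**Proof of Theorem 2:** Run the search with $B=\sigma=\lceil mL/(\varepsilon\tau)\rceil$. We prove a slightly stronger statement. For every $s>0$ and every real $w^*$ of length at most $k$, with $\|w^*\|\le s$ and ranges at most $\rho s$, the output satisfies

$$N(w)\ge N_{\tau s}(w^*)-O(\varepsilon). \tag{6}$$

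Rescale $w^*$ so that $s=\sigma$, and round its weights down to integers. The result is admissible and has norm at most $\sigma$. Rounding changes $S^*$ by at most $mL\le\varepsilon\tau\sigma$, so it changes $N_{\tau\sigma}$ by at most $\varepsilon$. Lemma 4 now gives (6).

The claim for noisy cohorts follows from Lemma 1, since $K_{w^*}(\tau\|w^*\|)=\tau^{-2}$.

For known flip probabilities, $\operatorname{Var}D_j=2\eta_j(1-\eta_j)R_j^2$ in every pair of states. In the objective, replace each $D_j^2$ by this known number, and replace the pilots by the constants $q\in\{0,1/r,\dots,1\}$. The new terms also lie in $[0,R_j^2]$, and one of the constants is within $1/r$ of the new $Q^*/\sigma^2$. So the proof of Lemma 4 applies, now with $d=|V-V^*|$ in Lemma 2. Only $r+1$ pilots remain, and the time is $\mathrm{poly}(m,1/\varepsilon,1/\tau)$. ■

### A.5 Approximation with real weights

**Proof of Theorem 3(a):** Take $\tau=\varepsilon\sqrt\delta$, and call a scale *short* if it uses at most $K_0=1/(\varepsilon\rho^2)$ questions.

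On a given set of $K_0$ questions, $N$ and the length depend only on the signs of $w\cdot a$ for $a\in\{-1,0,1\}^{K_0L}$. There are finitely many sign patterns, and each realizable one is realized by an integer vector. So a constant bound on integer weights suffices to list all short scales of length at most $k$, up to equivalence. Let $N_{\rm short}\ge0$ be their best value. We return the best among them and the output of Theorem 2.

Let $w^*$ be optimal and not short, with ranges $R_j$. It uses more than $\tau^{-2}$ questions, so by continuity we can rescale it so that

$$\sum_j\min(\tau^2,R_j^2)=1 .$$

Then $K_{w^*}(\tau)=\tau^{-2}$, and Lemma 1 gives $N(w^*)\le N_\tau(w^*)+O(\varepsilon)$.

Split $w^*$ into a *head*, with ranges above $\rho$, and a *tail* $w^{\rm tail}$, which has norm at most $1$. Form a random scale $w'$ as follows. Keep the head. Keep each tail question independently with probability $\pi_j=R_j^2/\rho^2$, and multiply its weights by $\pi_j^{-1/2}$ if it is kept. The length of $w'$ is at most $k$.

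The expected number of questions in $w'$ is at most $\rho^{-2}$. The variable $\tau^2K_{w'}(\tau)$ has mean $1$ and variance at most $\rho^2$. So with probability $1-O(\varepsilon)$, the scale $w'$ is short and $K_{w'}(\tau)\ge\tau^{-2}/2$. By Lemma 1,

$$E\,N_\tau(w')\le N_{\rm short}+O(\varepsilon). \tag{7}$$

Fix a worsening pair. Let $H$ be the score change of the head, and let $t$ and $V\le1$ be the mean and variance of that of the tail.

*Claim:* $E\Psi(H+t,V)\le E\Psi(H,V)+\Psi(t,V)$.

To see this, put $g(h)=\Psi(h+t,V)-\Psi(h,V)$ and $\gamma(h)=g(0)-g(h)$. By concavity, $\gamma$ is nondecreasing on $[0,\infty)$, and $\gamma(0)=0$. Among intervals of a given length, the centered one has the largest mass under a centered normal law. Therefore

$$g(h)+g(-h)=\Psi(t+h,V)+\Psi(t-h,V)\le2\Psi(t,V)=2g(0).$$

It follows that $g(H)-g(0)\le\gamma(H_-)-\gamma(H_+)$, where $H_\pm$ are the positive and negative parts of $H$. The right side has nonpositive mean by (1). This proves the claim.

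The sampled part of $w'$ has ranges $\rho$, a nonnegative mean, and some variance $V'$. Over the sampling, $EV'=V$ and $\operatorname{Var}V'\le\sum_jR_j^4/\pi_j\le\rho^2$, the sum being over the nonzero tail questions. Apply (2) conditionally on $H$, and use $|\Psi_V|\le\tau^{-2}$. Up to errors $O(\varepsilon)$, we obtain:

- $E\varphi(S^*)$ equals $E\Psi(H+t,V)$;
- $E\varphi(S^{\rm tail})$ equals $\Psi(t,V)$;
- $E\varphi(S')$, averaged over the sampling, is at least $E\Psi(H,V)$.

Combine these with the claim and integrate over the cohort:

$$N_\tau(w^*)\le E\,N_\tau(w')+N_\tau(w^{\rm tail})+O(\varepsilon).$$

By (7), and by (6) with $s=1$, the right side is at most $N_{\rm short}+N(w)+O(\varepsilon)$, where $w$ is the output of Theorem 2. So one of these two values is at least $N(w^*)/2-O(\varepsilon)$. ■

### A.6 Hardness

**Proof of Theorem 3(b):** There are constants $0<a'<a<1$ for which the following is NP-hard [15]. Given an $n$-vertex graph of maximum degree $3$, decide whether its independence number is at least $an$ or at most $a'n$.

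Choose a small constant $\alpha$ with $1/\alpha$ an integer, and then a large integer constant $c$. Put $\zeta=\alpha^2/10$ and $p(x)=1-\Phi(c/x)$. Let $\beta$ be a rational number within a factor $2$ of $p(\sqrt{1+1.5\alpha^2})$. For fixed $0<x<y$, we have $p(x)/p(y)\to0$ as $c\to\infty$. Below, $o(1)$ refers to $n\to\infty$.

*Construction.* There is a question $0$, and each vertex $v$ has two blocks of questions, named $v$ and $v'$. Each block has $M=c^2n^5$ questions. Put $\kappa=n^{-2}$. All answers are fair bits except as follows.

- The *anchor* patient has relative frequency $1$. The probability of answer $1$ to question $0$ rises from $1/4$ to $3/4$.
- A linear form $f(z)=\sum_if_iz_i$ over the blocks defines a patient for whom, in block $i$, the probability of answer $1$ rises from $1/2$ to $1/2+\kappa f_i$.

The *hard* forms are $(z_v+z_{v'})/(2-\alpha^2)$ for each vertex and $(z_{u'}+z_{v'})/(2-\alpha^2)$ for each edge $uv$. Each has relative frequency $\beta/n$. The *soft* forms are $z_v/(1+7\alpha/8)$, each with relative frequency $\zeta\beta/n$. The cohort is monotone and $\frac14$-noisy, and its total frequency lies in $[1,2]$.

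The *deficit* of a patient is $\frac12-E\,\mathrm{sgn}\,S$ for the anchor and $1-E\,\mathrm{sgn}\,S$ for the others. The *loss* is the frequency-weighted sum of the deficits. It suffices to exhibit a constant gap in the minimum loss.

If question $0$ has weight zero, the anchor's deficit is $1/2$. So we may assume that its weight is $1$. Let $\nu=\sum_{j\ne0}w_j\xi_j$, where $\xi_0,\xi_1,\dots$ are independent differences of two fair bits. The anchor's deficit is $P(\nu>1)+\frac12P(\nu=1)$.

For a form $f$, a monotone coupling gives $S=\xi_0+\nu+J$, with $\xi_0$ independent of $(\nu,J)$. Here $J=\sum_jw_jJ_j$, and the $J_j$ are independent bits with mean $\kappa f_i$ in block $i$.

Call a block question *light* if its weight is at most $1/n$. Write $\nu=\nu_1+\nu_2$, where $\nu_1$ is the light part, and let $z_i$ be $\kappa$ times the total light weight in block $i$. By Cauchy–Schwarz,

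$$\operatorname{Var}\nu_1\ge\frac1{c^2}\cdot\frac1{2n}\sum_iz_i^2, \tag{8}$$

with equality when the weights are light and constant on blocks.

Suppose $\operatorname{Var}\nu\le4$. Then $\operatorname{Var}J\le8\kappa$, and the other questions contribute at most $\kappa n\sum_{j\ne0}w_j^2\le8/n$ to $EJ$. Hence $J-f(z)\to0$ in probability, uniformly over such scales and over the forms.

*Large independent set.* Let $y_v=1$ on an independent set of size at least $an$, and $y_v=-1$ elsewhere. Choose weights constant on blocks, with $z_v=1+\alpha y_v$ and $z_{v'}=1-\alpha y_v$. They are light, and $\operatorname{Var}\nu=(1+\alpha^2)/c^2$.

By Berry–Esseen, the anchor's deficit is $p(\sqrt{1+\alpha^2})+o(1)$, which is a vanishing fraction of $\beta$ as $c$ grows. All hard forms, and the soft forms of the independent set, are at least $1+\alpha^2/2$. Their deficits tend to $0$ as $c$ and $n$ grow. The other soft forms lie in $[1/2,1-\alpha]$, and their deficits tend to $1/2$. So for large $c$ and $n$,

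$$\text{loss}\le\zeta\beta\big((1-a)/2+\alpha\big). \tag{9}$$

This scale has ties with probability $o(1)$, again by Berry–Esseen. Multiplying it by $c^2n^3/\alpha$ makes its weights polynomially bounded integers.

*No large independent set.* Consider any scale with loss at most $\zeta\beta$, so that $P(\nu>1)\le\beta$. Every subsum $\nu'$ of $\nu$ is symmetric and has $E\nu'^4\le3(E\nu'^2)^2$. If it is nonzero, the Paley–Zygmund inequality gives

$$P\big(\nu'>\mathrm{sd}(\nu')/2\big)\ge3/32 .$$

In particular $\operatorname{Var}\nu\le4$. We proceed in four steps.

1. If $\operatorname{Var}\nu_1>(1+2\alpha^2)/c^2$, then the symmetry of $\nu_2$ and Berry–Esseen give $P(\nu>1)\ge\frac12p(\sqrt{1+2\alpha^2})-o(1)>\beta$. So $\operatorname{Var}\nu_1\le(1+2\alpha^2)/c^2$. By (8), the average of the $z_i$ is at most $1+\alpha^2$.

2. Call a hard form *violated* if its two variables sum to less than $2-2\alpha^2$. Then $f(z)<1-\alpha^2/2$. Since $S<0$ whenever $\xi_0=-1$, $\nu\le0$ and $J<1$, its deficit is at least $1/4-o(1)\ge1/5$. So at most $5\zeta n=\alpha^2n/2$ hard forms are violated. The vertex forms now show that the average of the $z_i$ is at least $1-2\alpha^2$. By (8), $\mathrm{sd}(\nu_1)\ge(1-2\alpha^2)/c$.

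3. If $\mathrm{sd}(\nu_2)\ge8\alpha^2$, then
$$P(\nu>1)\ge\tfrac3{32}P(\nu_1>1-4\alpha^2)\ge\tfrac3{32}\,p\big(1/(1-2\alpha^2)\big)-o(1)>\beta .$$
So $\mathrm{sd}(\nu_2)<8\alpha^2$, and $\operatorname{Var}\nu\le65\alpha^4$ for large $c$.

4. Put $e_v=z_v+z_{v'}-(2-2\alpha^2)\ge-2$. By Step 1, $\sum_ve_v\le4\alpha^2n$. By Step 2, the positive parts of the $e_v$ sum to at most $5\alpha^2n$. So at most $10\alpha n$ vertices have $e_v>\alpha/2$. If $z_v>1+3\alpha/4$ and $e_v\le\alpha/2$, then $z_{v'}<1-\alpha/4$. Every edge between two such vertices is violated, and deleting one endpoint of each leaves an independent set. Hence at most $(a'+11\alpha)n$ vertices have $z_v>1+3\alpha/4$.

Every other vertex has a soft form of at most $1-\alpha/10$. By Step 3 and Chebyshev's inequality, its deficit is at least $\frac12\big(P(\nu<\alpha/20)-o(1)\big)\ge\frac12-O(\alpha^2)$. Thus every scale has

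$$\text{loss}\ge\zeta\beta\big((1-a')/2-O(\alpha)\big).$$

For small $\alpha$ this exceeds (9) by a positive constant, which proves hardness for $N$. Every scale has $C\le(1+N)/2$, and the scale in (9) attains equality up to $o(1)$. So the gap carries over to $C$. ■

**Proof of Proposition 4:** (a) Feldman et al. [16] show that the following is NP-hard for every $\varepsilon>0$. Given labeled examples in $\{0,1\}^n$, distinguish whether some disjunction is correct on a fraction $1-\varepsilon$ of them, or no halfspace is correct on more than $\frac12+\varepsilon$.

By adding negated coordinates, we may take the disjunction to be monotone. We may also assume that both labels have frequency within $\varepsilon$ of $\frac12$, since otherwise a constant halfspace rules out the second case.

Draw a negative example $x^-$ for the earlier visit and an independent positive example $x^+$ for the later visit. Copy each coordinate $n^2$ times, and replace each copy independently by a fair bit with probability $\frac12$. The cohort is $\frac14$-noisy.

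In the first case, give weight $1$ to all copies of the disjunction's variables. With probability $1-O(\varepsilon)$, the example $x^+$ satisfies the disjunction and $x^-$ does not. Then $S$ has mean at least $n^2/2$ and variance at most $n^3$. So $C\ge1-O(\varepsilon)-4/n$.

In the second case, every affine function $f$ and threshold $\theta$ satisfy

$$P(f(x^+)>\theta)\le P(f(x^-)>\theta)+4\varepsilon .$$

Given the replaced positions and their random bits, the score is affine in the example. So the same inequality holds for the scores of the two visits. The visits are independent, which gives $C\le\frac12+4\varepsilon$. Dividing $\varepsilon$ by a constant proves (a).

(b) Feige [17] shows that it is NP-hard to distinguish set systems in which $k$ sets cover all elements from those in which any $k$ sets cover at most a fraction $1-1/e+\varepsilon$. Take one binary question per set and one patient per element. The patient first answers $0$ everywhere, and later answers $1$ exactly for the sets containing that element. This cohort is monotone, and $C(w)$ is the fraction of elements covered by the sets of nonzero weight. ■
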